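# An Exact Relational Criterion for Expressive Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning can destroy the ability of a relational graph neural network (RGNN) to distinguish graphs. The Relational Strong Expressive Lottery Ticket Hypothesis (RSELTH) bounds the probability that a random mask retains the power of the relational Weisfeiler-Leman test (1-RWL). That bound deteriorates with the size of the dataset and presupposes injective aggregation. For RGNNs with sum aggregation and analytic non-polynomial activations, we replace it by a necessary and sufficient condition on the mask, checkable in polynomial time. A mask satisfying the condition matches 1-RWL on all finite graphs simultaneously, for almost all weights. Every other mask fails on an explicit pair of graphs, for all weights. From this criterion we derive a width guarantee independent of the number and size of the graphs, and the exact asymptotic failure probability of random pruning, including its leading constant. For dense label embeddings, we also determine the critical density and the limiting success probability at that density.

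## 1 Introduction

The distinguishing power of message passing (MP) networks is bounded by the Weisfeiler-Leman test (1-WL), and networks with injective updates attain this bound (Xu et al., 2019; Morris et al., 2019). For graphs with typed edges, 1-RWL plays the same role (Barceló et al., 2022).

The Lottery Ticket Hypothesis (Frankle & Carbin, 2019) asks how much of a randomly initialized network can be removed without harming what it can learn. Kummer et al. (2025) connected this question to graph expressivity by showing that sparse subnetworks with 1-WL power exist. Kummer et al. (2026, Theorem 3.1) gave a relational and quantitative version, RSELTH. For an RGNN with $L$ layers, $B$ message MLPs of depth $M$ per layer, width $m$ and pruning probability $\rho$, they bound the probability of matching 1-RWL on a finite dataset $\mathcal D$ from below by

$$
\Big(\Big[1-\tbinom{N_{\max}}{2}\rho^{\,s_{\min}m}\Big]_+\Big)^{L(MB+1)}. \tag{1}
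$$

Here $N_{\max}$ is the largest number of distinct inputs that an MLP receives on $\mathcal D$, and $s_{\min}$ is their minimum $\ell_0$-distance.

Three issues remain. At any fixed width, (1) becomes vacuous as $N_{\max}$ grows. The quantities $N_{\max}$ and $s_{\min}$ depend on the sampled network. Finally, the derivation controls the injectivity of the MLPs, while that of the multiset aggregators is assumed. For sums, pruning can invalidate this assumption (Proposition 3.5).

We resolve these issues by determining exactly which masks are expressive.

**Related work.** Amir et al. (2023) proved that unpruned MP networks of width one attain 1-WL with analytic non-polynomial activations. Bravo et al. (2024) gave a short proof through linear independence over $\mathbb Q$, which we adapt in Lemma A.1. Kojelis & Lutz (2026) obtain rational weights, conditionally on Schanuel's conjecture. Piecewise polynomial activations admit no such result at bounded size (Khalife & Basu, 2023). These works do not address which sparsity patterns are expressive.

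Pacini et al. (2025) describe the inputs identified by equivariant networks with prescribed layer spaces. Their recursion concerns inputs of a fixed size and takes superpolynomial time to evaluate. Pasande et al. (2026) give a mean-field analysis of input-output reachability in sparse MLPs. Kummer et al. (2025) observed that pruning the first layer can erase label differences irrecoverably. We show that losses at the input account for asymptotically all failures at fixed sparsity. Our counterexamples use parity gadgets in the manner of Cai et al. (1992).

**Contributions.** We (i) characterize the expressive masks, however they were chosen, and (ii) determine the failure probability of random pruning up to a factor $1+o(1)$, together with an explicit bound at every width. For $q$ one-hot labels, the probability of failing on *any* pair of finite graphs is $(1+o(1))\,q(B+1)\rho^m$, whatever the depth. We further (iii) locate the sparsity threshold for dense label embeddings and (iv) show that expressivity persists under gradient descent.

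## 2 Preliminaries

A *graph* consists of a finite node set $V$, edge sets $E_r\subseteq V\times V$ indexed by a finite nonempty set $\mathcal R$, and labels $\lambda:V\to\mathcal X$, where $q=|\mathcal X|<\infty$. Every finite dataset, including one with real-valued features, has such a label set. A *branch* $b\in\mathcal B$ is a relation together with a direction, or just a relation in the undirected case. We write $N_b(v)$ for the corresponding neighborhood and put $B=|\mathcal B|$. A node is *isolated* if all its neighborhoods are empty. A neighbor of a node is never isolated.

**Relational Weisfeiler-Leman.** Set $c^{(0)}=\lambda$ and

$$
c^{(l+1)}(v)=\big(c^{(l)}(v),\nu^{(l)}(v)\big),\qquad \nu^{(l)}(v)=\big(\{\!\{c^{(l)}(u):u\in N_b(v)\}\!\}\big)_{b\in\mathcal B}.
$$

Since each color records the earlier ones, $\lambda(v)$ and $\nu^{(l)}(v)$ determine $c^{(l+1)}(v)$. We write $G\not\simeq_{\mathrm{RWL}^{(L)}}H$ if the multisets of colors $c^{(L)}$ of the two graphs differ.

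**Relational GNNs.** We use the architecture of Kummer et al. (2026), with sums for aggregation, combination and readout. Starting from $h^{(0)}_v=\Lambda(\lambda(v))\in\mathbb R^m$, it computes

$$
a^{(l)}_v=h^{(l)}_v+\sum_{b\in\mathcal B}\sum_{u\in N_b(v)}\Phi^{(l)}_b(h^{(l)}_u),\qquad
h^{(l+1)}_v=\sigma\big(W^{(l)}_\Gamma a^{(l)}_v\big),\qquad
\Psi(G)=\sum_{v\in V}h^{(L)}_v .
$$

Each $\Phi^{(l)}_b$ composes $M\ge1$ maps of the form $y\mapsto\sigma(Wy)$, and $L\ge 1$. There are $K=L(MB+1)$ matrices, all of size $m\times m$. For any weights, $h^{(l)}_v$ is a function of $c^{(l)}(v)$, by induction on $l$.

**Activations and encoders.** We assume that $\sigma$ is real-analytic and non-polynomial with $\sigma(0)=0$, as are tanh, GELU and SiLU. The encoder $\Lambda$ is injective, never outputs the zero vector, and has no coordinate that takes two opposite nonzero values. One-hot encoders qualify, as does every injective encoder after a sufficiently large constant shift. Appendix B compares these assumptions with those of RSELTH.

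**Pruning.** A *mask* specifies which weights survive. The *support* of a row is the set of its surviving columns. A random mask keeps each weight independently with probability $p=1-\rho\in(0,1)$. The weights are drawn independently of the mask, from any distribution with a density.

A network is *expressive* if, for all finite graphs $G,H$,

$$
G\not\simeq_{\mathrm{RWL}^{(L)}}H\iff\Psi(G)\ne\Psi(H).
$$

Let $\gamma$ be the probability that a randomly pruned network is expressive. It is a lower bound on the success probability for every dataset.

## 3 Relational Expressivity of Pruning Masks

We represent the difference of two multisets of labels by a vector $\mu\in\mathbb Z^{\mathcal X}$, and call $\mu$ *balanced* if $\sum_x\mu_x=0$. A set $S\subseteq[m]$ of input coordinates *detects* $\mu$ if

$$
\sum_{x:\ \Lambda(x)|_S=z}\mu_x\ne0\quad\text{for some } z\in\mathbb R^S\setminus\{0\}.
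$$

Detection is preserved when $S$ grows, and $[m]$ detects every nonzero $\mu$.

A *counting neuron* is a neuron whose values are summed over nodes. Those of level $l<L$ are the output coordinates $(l,b,i)$ of the maps $\Phi^{(l)}_b$. Those of level $L$, the *output neurons*, are the coordinates of $h^{(L)}$.

For a counting neuron $j$ of level $l<L$, let $R^l_j$ be the set of coordinates of $h^{(l)}$ that have a surviving path to $j$ through its MLP. For an output neuron, let $R^L_j=\{j\}$. Going downward, let $R^{k-1}_j$ be the union of the supports of the rows of $W^{(k-1)}_\Gamma$ indexed by $R^k_j$. Define

$$
S_j=R^0_j,\qquad J_b(j)=\{(l-1,b,i):i\in R^{l-1}_j\}\quad(l\ge1).
$$

Thus $j$ reads the coordinates $S_j$ of a node's own label, and the messages $J_b(j)$ from its $b$-neighbors.

**Definition 3.1.** A set $J$ of level-0 counting neurons is *complete* if every nonzero $\mu$ is detected by $S_j$ for some $j\in J$. For $l\ge1$:

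- a level-$l$ counting neuron $j$ is *saturated* if $J_b(j)$ is complete for every $b$;
- a set $J$ of level-$l$ counting neurons is *complete* if it has a saturated member and every nonzero balanced $\mu$ is detected by $S_j$ for some saturated $j\in J$.

A mask is *complete* if **(C1)** the set of output neurons is complete, and **(C2)** every nonzero $\mu$ is detected by $S_j$ for some output neuron $j$.

Each detection requirement asks whether explicit $0/1$ vectors span $\mathbb Q^{\mathcal X}$. Completeness can therefore be decided by reachability and rank computations in time polynomial in $q,m,K$. It is preserved when weights are added to the mask.

**Theorem 3.2 (Exact RSELTH).** *Fix a mask.*

*(a) If it is complete, then for Lebesgue-almost all surviving weights the network is expressive. Moreover, $h^{(L)}_v=h^{(L)}_{v'}\iff c^{(L)}(v)=c^{(L)}(v')$ for all nodes of all graphs.*

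*(b) Otherwise, there are graphs $G^+\not\simeq_{\mathrm{RWL}^{(L)}}G^-$ with $\Psi(G^+)=\Psi(G^-)$ for all surviving weights.*

*In particular, $\gamma=\Pr[\text{the mask is complete}]$.*

All proofs are in Appendix A. The theorem shows that $\gamma$ depends neither on the activation nor on the weight distribution. It is also the best possible guarantee valid for all datasets: collecting the pairs in (b) over all incomplete masks gives a finite dataset with success probability exactly $\gamma$.

**Random pruning at fixed sparsity.** The labels enter through $B+1$ *entry matrices*, namely $W^{(0)}_\Gamma$ and the first matrix of each $\Phi^{(0)}_b$. The rows of these matrices are counting neurons when $L=1$ and $M=1$, respectively. In that case, all nonzero $\mu$ are *relevant* to the matrix. Otherwise, only the unit vectors $\delta_x$ and the differences $\delta_x-\delta_{x'}$ with $x\neq x'$ are relevant.

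A *test* of an entry matrix is an inclusion-maximal family among

$$
\mathcal F_\mu=\{S\subseteq[m]: S\text{ does not detect }\mu\},\qquad \mu\text{ relevant}.
$$

A row *fails* the test if its support belongs to the family. Let $n$ be the total number of tests over the entry matrices. Let $\theta\in(0,1)$ be the largest probability that a random row fails a given test, and let $\kappa$ be the number of tests attaining it.

**Theorem 3.3 (Sharp failure probability).**

*(a) At every width,*

$$
\theta^m\ \le\ 1-\gamma\ \le\ (n+K)\,(5n+5)^{1/\ln(1/\rho)}\,e^{-(1-\theta)m/2}.
$$

*(b) Fix $\rho,L,M,B$ and an encoder into $\mathbb R^d$, padded with zeros to width $m$. Then $n,\theta,\kappa$ do not depend on $m$, and as $m\to\infty$,*

$$
1-\gamma=(\kappa+o(1))\,\theta^m .
$$

The constants are simple in the two main cases.

- **One-hot labels, any $L,M$.** A set detects $\mu$ exactly when it meets the support of $\mu$. Hence $\theta=\rho$ and $n=\kappa=q(B+1)$.
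- **Any encoder, $L,M\ge2$.** Call the support of the difference of two distinct points of $\Lambda(\mathcal X)\cup\{0\}$ a *difference set*. A set detects $\delta_x$ or $\delta_x-\delta_{x'}$ exactly when it meets the corresponding difference set. If the smallest difference sets have size $s$ and there are $n_s$ of them, then $\theta=\rho^s$, $\kappa=(B+1)n_s$ and $n\le(B+1)\binom{q+1}2$.

The failure term in (1) is asymptotically $K\binom{N_{\max}}2\rho^{s_{\min}m}$. In the second case above, the true value over all graphs is asymptotically $(B+1)n_s\rho^{sm}$. Both the number of hidden representations and the depth have disappeared. The separation $s$ concerns only the input encoding. It must include the distance to zero, because a sum cannot count zero messages.

By (a), success probability $1-\varepsilon$ on all finite graphs is guaranteed as soon as

$$
m\ \ge\ \frac{2}{1-\theta}\left(\ln\frac{n+K}{\varepsilon}+\frac{\ln(5n+5)}{\ln(1/\rho)}\right). \tag{2}
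$$

**The critical sparsity.** Call an encoder *dense* if each of its $m$ coordinates is injective and nowhere zero on $\mathcal X$. An unpruned embedding table drawn from a density almost surely satisfies our assumptions and is dense. Define

$$
t_0=0,\qquad t_l=l+B(M+t_{l-1}).
$$

**Theorem 3.4 (Threshold).** *Fix $L,M,B$ and $q\ge2$, and let the encoder be dense. If $p=c\,m^{-1-1/t_L}$ for a constant $c>0$, then*

$$
\lim_{m\to\infty}\gamma=1-\exp(-c^{\,t_L}).
$$

*Consequently, $\gamma\to0$ if $p\,m^{1+1/t_L}\to0$, and $\gamma\to1$ if $p\,m^{1+1/t_L}\to\infty$.*

Full expressivity can therefore survive even when the expected number $pm$ of weights per neuron tends to zero. One-hot labels behave differently, and they show why the injectivity of sums cannot be taken for granted.

**Proposition 3.5.** *Fix $L,M,B$, take $q\ge4$ one-hot labels, and let $p=(\ln m)/m$. There is a fixed dataset of two 1-RWL-distinguishable graphs for which (1) tends to $1$, while the probability that the network distinguishes them tends to $0$.*

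**Temporal and cross-graph inputs.** Kummer et al. (2026) represent temporal graphs and molecular hierarchies as multi-relational graphs. Our guarantees apply to RGNNs run on these representations, provided the relation set is finite and each branch has its own weights.

**Optimization of complete masks.** The exceptional weights in Theorem 3.2(a) form a null set. Gradient descent avoids such sets by a known non-singularity argument (Nikolaou et al., 2025; Crăciun & Ghoshdastidar, 2025).

**Corollary 3.6.** *Fix a complete mask, real-analytic losses $\mathcal L_k$ of the surviving weights, and step sizes $\eta_k>0$ such that $1/\eta_k$ is not an eigenvalue of $\nabla^2\mathcal L_k(0)$. If $\Theta_0$ has a density and $\Theta_{k+1}=\Theta_k-\eta_k\nabla\mathcal L_k(\Theta_k)$, then almost surely every iterate is expressive.*

## 4 Numerical Illustrations

The following values are evaluations of our formulas, not experiments. Take $L=5$, $B=4$, $M=2$ and $\rho=0.7$, as in Figure 1 of Kummer et al. (2026), with ten one-hot labels. Then $n=50$ and $K=45$, and (2) certifies $\gamma\ge0.99$ on all finite graphs at width $165$.

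Each of the 50 label columns of the entry matrices must retain a weight, so $\gamma\le(1-0.7^m)^{50}$. Width at least $24$ is therefore necessary, and $24$ is also the width suggested by the leading term in Theorem 3.3(b). We have not optimized the constants in (2). For comparison, (1) gives width $31$ when $N_{\max}=1000$ and $s_{\min}=2$. That value assumes injective aggregation and grows without bound with $N_{\max}$.

For a dense encoder with $L=2$, $M=1$ and one directed relation, we have $t_2=10$. The critical density is $m^{-1.1}$, at which the success probability tends to $1-1/e$.

## 5 Conclusion

For generic weights, the 1-RWL expressivity of a pruned RGNN with sum aggregation is a combinatorial property of its mask. This turns RSELTH into an exact statement about all finite graphs. At fixed sparsity, failures are asymptotically caused by the matrices that read the labels. For dense encoders, the sparsity threshold is set by the appearance of a single tree in the mask. The critical density for one-hot encoders remains open.

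## A Proofs

We use three standard facts. The last two appear in Alon & Spencer (2016, Chapters 6 and 8).

- The zero set of a nonzero real-analytic function on $\mathbb R^k$ is null.
- *Harris's inequality:* increasing events of independent bits are positively correlated.
- *Janson's inequality:* if each event $E_i$ says that a given set of independent bits is all one, then
$$\prod_i(1-\Pr E_i)\le\Pr[\text{no }E_i\text{ occurs}]\le\exp\Big(-\sum_i\Pr E_i+\Delta\Big),$$
where $\Delta$ sums $\Pr[E_i\cap E_{i'}]$ over pairs $i\ne i'$ whose sets overlap.

### A.1 Generic weights

A *neuron* $j$ is a row of one of the $K$ matrices. Its value at a node $v$ is $f_j(v)=\sigma(w_j\cdot y_j(v))$, where the weights $w_j$ and the input $y_j(v)$ are restricted to the support of the row. Let $Z_j$ be the countable set of nonzero inputs $y_j(v)$ over all nodes of all graphs. Let $Q_0$ be the $\mathbb Q$-span of the entries of $\Lambda$.

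Call the weights *generic* if the family $(\sigma(w_j\cdot z))_{j,\,z\in Z_j}$ is linearly independent over $\mathbb Q$ modulo $Q_0$.

**Lemma A.1.** *For every mask, almost all weights are generic.*

*Proof.* Process the neurons in evaluation order. Fix weights for the neurons preceding $j$ such that their part of the family is independent modulo $Q_0$. Let $Q$ be the countable $\mathbb Q$-span of this part and $Q_0$.

Each coordinate of $y_j(v)$ is a nonnegative integer combination of earlier members of the family, plus possibly a fixed coordinate of $\Lambda(\lambda(v))$. If two values of this coordinate sum to zero, independence forces both combinations to be empty. The assumption on $\Lambda$ then forces both values to vanish. Hence $Z_j$ contains no pair $z,-z$.

Consider a relation

$$\sum_{i=1}^k\beta_i\,\sigma(w\cdot z_i)=\beta$$

with $k\ge1$, distinct $z_i\in Z_j$, nonzero rational $\beta_i$ and $\beta\in Q$. Choose $w_0$ so that the numbers $|w_0\cdot z_i|$ are distinct and positive. Along the line $w=\xi w_0$, the $r$-th derivative of the left side at $\xi=0$ is

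$$\sigma^{(r)}(0)\sum_i\beta_i(w_0\cdot z_i)^r.$$

The sum is nonzero for all large $r$, since one term dominates. The first factor is nonzero for infinitely many $r$, since $\sigma$ is not a polynomial. Thus the left side of the relation is nonconstant, and the relation holds only on a null set of $w$.

There are countably many relations, so almost every $w_j$ extends the independent family. The exceptional sets are Borel, and Fubini's theorem completes the induction. ∎

Below, one quantity *determines* another if equality of the first implies equality of the second, across all nodes of all graphs.

**Lemma A.2.** *Let $j$ be a counting neuron of level $l$. Call $\Lambda(\lambda(v))|_{S_j}$ the pattern of $v$. If $l\geq1$, call the numbers $\sum_{u\in N_b(v)}f_i(u)$, for $b\in\mathcal B$ and $i\in J_b(j)$, its incoming sums.*

1. *For any weights, $f_j(v)$ is a function of the pattern, the incoming sums, and the message sums at $v$ in layers $k\le l-2$. It vanishes if all of these do.*
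2. *For generic weights, a finite sum of values of $f_j$ determines the multiset of its nonzero summands.*
3. *For generic weights, $f_j(v)$ determines the pattern and the incoming sums. If $f_j(v)=0$, they all vanish.*

*Proof.* Part 1 follows by unrolling the network along the sets $R^k_j$. Part 2 is immediate from independence.

For part 3, genericity implies that the value of any neuron determines its input, and is zero only for zero input. Coordinate $i$ of $a^{(k)}_v$ is the sum of coordinate $i$ of $h^{(k)}_v$ and $B$ message sums. These terms lie in the $\mathbb Q$-spans of the values of distinct neurons, or in $Q_0$. The sum of these spaces is direct. Thus the coordinate determines each term, and vanishes only if they all do. Apply these two observations backward from $j$ through $R^l_j,\dots,R^0_j$. ∎

### A.2 Proof of Theorem 3.2(a)

Fix generic weights.

**Claim.** *Let $J$ be complete at level $l$. Let $U,U'$ be finite multisets of nodes, all non-isolated if $l\ge1$. Suppose that $\sum_Uf_j=\sum_{U'}f_j$ for all $j\in J$ if $l=0$, and for all saturated $j\in J$ if $l\ge1$. Then $U$ and $U'$ have the same multiset of colors $c^{(l)}$.*

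For $l=0$, Lemma A.2 shows that, for each $j\in J$, every nonzero pattern occurs equally often in $U$ and $U'$. The difference of their label counts is therefore detected by no $S_j$, so it is zero.

Let $l\ge1$, assume the claim at level $l-1$, and let $j$ be saturated. Neighborhoods contain no isolated nodes, and each $J_b(j)$ is complete. Lemma A.2(3) and the induction hypothesis therefore give

$$
f_j(v)\text{ determines }\nu^{(l-1)}(v)\text{ and the pattern, and }f_j(v)\ne0\text{ for non-isolated }v. \tag{3}
$$

For the last assertion, compare each $N_b(v)$ with the empty multiset.

By (3) and Lemma A.2(2), $U$ and $U'$ have the same multiset of pairs $(\nu^{(l-1)},\text{pattern})$ for each saturated $j\in J$. Fix a value $\nu$, and let $\mu$ be the difference of label counts among the nodes with $\nu^{(l-1)}=\nu$. Since a saturated $j$ exists, $\mu$ is balanced. No saturated member of $J$ detects it, so $\mu=0$. The label and $\nu^{(l-1)}$ determine $c^{(l)}$, which proves the claim.

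Now let the mask be complete and suppose $\Psi(G)=\Psi(H)$. Every output neuron has the same multiset of nonzero values on both graphs. By (3), the value of a saturated output neuron determines whether a node is isolated. Its sums over the non-isolated nodes therefore agree. By (C1) and the claim, the non-isolated nodes of $G$ and $H$ have the same color multiset.

These nodes consequently contribute equally to every coordinate of $\Psi$, and hence so do the isolated nodes. On isolated nodes, an output value determines the pattern and vanishes exactly when the pattern does. By Lemma A.2(2), no output neuron detects the difference of the label counts of the isolated nodes. By (C2), this difference is zero. Thus the color multisets of $G$ and $H$ agree.

At the node level, $h^{(L)}_v$ determines $\nu^{(L-1)}(v)$ by (3). It determines $\lambda(v)$ by Lemma A.2(3) and (C2), applied to the vectors $\delta_x-\delta_{x'}$. The converse implications, for graphs and for nodes, hold for all weights. ∎

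### A.3 Proof of Theorem 3.2(b)

Suppose (C2) fails for $\mu$. Take two edgeless graphs whose label counts differ by $\mu$. By Lemma A.2(1), their outputs agree for all weights. It remains to treat the failure of (C1).

**Construction.** For each incomplete set $J$ of level $l$, we build a *cell* $C(l,J)$. This is a set of signed, labeled nodes, joined to recursively constructed child cells. We write $C^+$ and $C^-$ for the two sign classes of a cell $C$. Signs are not part of the labels.

First choose a nonzero $\mu$ as follows.

- If $l=0$, take $\mu$ undetected by all members of $J$.
- If $l\ge1$ and $J$ has a saturated member, take $\mu$ balanced and undetected by all saturated members.
- Otherwise, take any $\mu=\delta_x$.

Let $Y$ contain, for each $x$, exactly $|\mu_x|$ elements with label $x$ and sign $\operatorname{sgn}\mu_x$. For $l=0$, the cell is $Y$.

For $l\ge1$, choose for each unsaturated $j\in J$ a branch $b$ with $J_b(j)$ incomplete. Create a fresh child $C(l-1,J_b(j))$ and assign it the branch $b$. Add two fresh children $C(l-1,\emptyset)$ with arbitrary branches. Denote the children by $C_1,\dots,C_r$, where $r\ge2$, and their branches by $b_1,\dots,b_r$.

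The nodes of the new cell are the pairs $(y,\alpha)\in Y\times\{\pm1\}^r$. Such a node has the label of $y$ and the sign $\operatorname{sgn}(y)\prod_i\alpha_i$. For each $i$, add edges making all nodes of $C_i^{\alpha_i}$ its $b_i$-neighbors.

Apply the construction to the set of output neurons, obtaining a top cell $C_\star$ of level $L$. The graph $G^\pm$ is induced by $C_\star^\pm$ and all lower cells.

**Step 1: neighboring labels.** *If a cell $C'$ of level at least one is the parent or a child of $C$, then all nodes of $C$ see the same multiset of labels in $C'$, in both graphs.*

Let $C'$ be built from $Y'$ with $r'$ children. The neighbors in question are specified by fixing either the sign or one coordinate of $\alpha$, which gives $2^{r'-1}$ copies of $Y'$. If $C'=C_\star$, both are fixed, which gives $2^{r'-2}$ copies because $r'\ge2$.

**Step 2: early colors.** *For $k<l$, the color $c^{(k)}$ of a node in a level-$l$ cell depends only on its cell and label, and not on the choice of graph.*

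This is clear for $k=0$. If it holds for $k$ and $k+1<l$, then all adjacent cells have level greater than $k$. Step 1 and the induction hypothesis show that $\nu^{(k)}$ is constant on the cell, which gives the statement for $k+1$.

**Step 3: lower cells.** *Every node outside $C_\star$ has the same color $c^{(k)}$ in $G^+$ and $G^-$, for all $k\le L$.*

Induct on $k$. The neighbors outside $C_\star$ are the same nodes in both graphs. The neighbors in $C_\star$ contribute equal multisets of colors $c^{(k)}$ for $k<L$, by Steps 1 and 2.

Each node of $C_\star$ belongs to just one graph. Colors and neuron values are therefore well defined on all nodes of the construction.

**Step 4: the two halves of a cell.** *For each cell $C=C(l,J)$, the multisets of colors $c^{(l)}$ on $C^+$ and $C^-$ differ, but $\sum_{C^+}f_j=\sum_{C^-}f_j$ for every $j\in J$ and all weights.*

For $l=0$, this follows from the choice of $\mu$. Let $l\ge1$ and assume the statement for the children. By Steps 1 and 2, $\nu^{(k)}$ is constant on $C$ for $k\le l-2$. The contribution of the parent cell to $\nu^{(l-1)}$ is also constant on $C$.

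To compare colors, assign to a node $v$ the monomial

$$X_{\lambda(v)}\prod_b\prod_{u\in N_b(v)}X_{b,\,c^{(l-1)}(u)}$$

in independent variables. It depends only on $c^{(l)}(v)$. The signed sum of these monomials over $C$ equals

$$
P\cdot\Big(\sum_x\mu_xX_x\Big)\prod_{i=1}^r(P_i^+-P_i^-),\qquad P_i^\pm=\prod_{u\in C_i^\pm}X_{b_i,\,c^{(l-1)}(u)},
$$

where $P$ is the monomial contributed by the parent cell, or $1$ at the top. By induction, every factor is nonzero. The product is thus nonzero, and the color multisets differ.

To compare sums, use Lemma A.2(1). Suppose $j$ is unsaturated and $C_i$ is the child created for it. Flipping $\alpha_i$ replaces $C_i^+$ by $C_i^-$ or conversely. By induction, this changes none of the incoming sums of $j$. It therefore preserves $f_j$ and reverses the sign, so the signed sum of $f_j$ vanishes.

Suppose instead that $j$ is saturated. For fixed $\alpha$, the value $f_j(y,\alpha)$ depends only on the pattern of $y$. The vector $\mu$ sums to zero on every nonzero pattern because it is undetected. It also sums to zero on the zero pattern because it is balanced. Again the signed sum vanishes.

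Step 3, together with Step 4 for $C_\star$, gives $G^+\not\simeq_{\mathrm{RWL}^{(L)}}G^-$ and $\Psi(G^+)=\Psi(G^-)$. ∎

### A.4 Proof of Theorem 3.3

**Lower bounds.** Call a test $\mathcal F_\mu$ *dead* if every row of its matrix fails it. If $\mu$ is $\delta_x$ or $\delta_x-\delta_{x'}$, a union of failing supports also fails. For any other relevant $\mu$, the rows are themselves the counting neurons.

Hence a dead test of $W^{(0)}_\Gamma$ violates (C2). A dead test on branch $b$ makes every set of level-0 neurons on that branch incomplete. Then no neuron of any positive level is saturated, which violates (C1). This proves $1-\gamma\ge\theta^m$.

In the setting of (b), detection depends only on $S\cap[d]$, so $n,\theta,\kappa$ are constant. Distinct tests of one matrix are incomparable families, so a row fails both with a constant probability strictly below $\theta$. Tests of different matrices are independent. Any two tests are thus both dead with probability $o(\theta^m)$. Bonferroni's inequality gives $1-\gamma\ge(\kappa-o(1))\theta^m$.

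**A sufficient condition.** We define random sets of rows, called *stages*. A stage belongs to one matrix and has at most one test. It also has a list of *predecessors*, which are stages of earlier matrices. It consists of the rows that pass its test and whose supports meet every predecessor. Here a row index is identified with the column that it feeds.

Call a set of input coordinates *separating* if it meets every difference set. Such a set detects every nonzero $\mu$.

1. In the first matrix of $\Phi^{(0)}_b$, create one stage per test, without predecessors. In each further matrix of this MLP, create one stage whose predecessors are all stages of the previous matrix. Call the stages of the last matrix *terminal*.

   Every set of level-0 neurons on branch $b$ that meets all terminal stages of that branch is complete. For $M=1$, this follows from the definition of tests. For $M\ge2$, each neuron in the terminal stage has separating $S_j$.

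2. If $L=1$, create one stage in $W^{(0)}_\Gamma$ per test, with all terminal stages as predecessors. If these stages are nonempty, every nonzero $\mu$ is detected by a saturated output neuron.

3. If $L\ge2$, instead create one stage in $W^{(0)}_\Gamma$ per test, without predecessors. Add one stage without a test, with all terminal stages as predecessors. Call this collection $\mathcal A_1$.

   For $1\le l<L$, create a chain of $M$ stages in each $\Phi^{(l)}_b$. The first has predecessors $\mathcal A_l$, and each later one has the previous stage as predecessor. Let $\mathcal A_{l+1}$ consist of one stage in $W^{(l)}_\Gamma$, whose predecessors are $\mathcal A_l$ and the $B$ chain ends.

In case 3, a level-$l$ counting neuron $j$ for which $R^l_j$ meets every stage in $\mathcal A_l$ is saturated and has separating $S_j$. For $l=1$, this follows from item 1 and the tests. If it holds at level $l$, each member of a chain end forms a complete singleton. A row in the stage of $\mathcal A_{l+1}$ reads such a member on every branch and meets every stage in $\mathcal A_l$. This gives the statement at level $l+1$.

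In all cases, the mask is complete if every stage is nonempty. There are at most $n+K$ stages, each with at most $w=n+1$ predecessors. Every test belongs to exactly one stage.

Fix an integer $k\ge1$. Call a stage *large* if it has at least $k$ rows, and *small* otherwise. Let $\theta_A$ be the failure probability of the test of stage $A$, or zero if there is none. Condition on the earlier matrices, and suppose all predecessors of $A$ are large. The rows then belong to $A$ independently, each with probability

$$
g\ \ge\ (1-\theta_A)(1-w\rho^k)\ \ge\ 1-\theta_A-w\rho^k, \tag{4}
$$

by Harris's inequality and a union bound.

**Upper bound in (a).** Take $k=\lceil\ln(5w)/\ln(1/\rho)\rceil$, so that $g\ge\frac45(1-\theta)$. Under the same conditioning, Markov's inequality gives

$$
\Pr[|A|<k]\le e^{k-1}\,\mathbb E\,e^{-|A|}\le e^{k-1}e^{-(1-1/e)gm}\le(5w)^{1/\ln(1/\rho)}e^{-(1-\theta)m/2}.
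$$

If some stage is empty, the first small stage has only large predecessors. A union bound over the stages proves (a).

**Upper bound in (b).** Take $k=\lceil\sqrt m\,\rceil$, so that $m\rho^k\to0$. If the mask is incomplete, let $A$ be the first empty stage. Its predecessors are nonempty. There are two cases.

First, all predecessors of $A$ may be large. By (4), the total probability of this case is at most

$$\sum_A(\theta_A+w\rho^k)^m=(\kappa+o(1))\,\theta^m.$$

Otherwise, follow small predecessors for as long as possible. This ends at a small stage $A'$, in a matrix strictly earlier than that of $A$, whose predecessors are all large. For a given $A'$, this event has probability at most

$$
\binom m{k-1}(\theta+w\rho^k)^{m-k+1}=e^{o(m)}\theta^m .
$$

Now condition on all matrices preceding that of $A$, with the predecessors of $A$ nonempty. A row belongs to $A$ if its support contains $[d]$ and one chosen element of each predecessor. Thus $A$ is empty with conditional probability at most $(1-p^{d+w})^m$. Summing over the boundedly many pairs $(A',A)$, the second case has probability $o(\theta^m)$. ∎

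### A.5 Proof of Theorem 3.4

The *mask graph* has a vertex $(l,i)$ for $0\le l\le L$ and $i\in[m]$. This vertex represents coordinate $i$ of $h^{(l)}$ and, for $l<L$, of $a^{(l)}$ and of the outputs of all $\Phi^{(l)}_b$. The hidden neurons of the MLPs are further vertices. Each surviving weight is an edge from its input to its output, colored by its matrix. Components and cycles refer to the underlying undirected multigraph, so loops and parallel edges count as cycles.

For a dense encoder, every nonempty set detects every nonzero $\mu$. Call a counting neuron *full* if $S_j\ne\emptyset$ and it is saturated or of level 0. Since $q\ge2$, a set is complete exactly when it contains a full neuron. The mask is complete exactly when some output neuron is full.

**The minimal tree.** Write $\Gamma^{(l)}$ for the color of $W^{(l)}_\Gamma$, and $\Phi^{(l)}_b$ for the word listing the matrices of that MLP in reverse order. Let $\mathcal W_0$ contain only the empty word, and set

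$$
\mathcal W_l=\{\Gamma^{(l-1)}\cdots\Gamma^{(0)}\}\ \cup\ \{\Gamma^{(l-1)}\Phi_b^{(l-1)}\omega:\ b\in\mathcal B,\ \omega\in\mathcal W_{l-1}\}.
$$

Let $T$ be the prefix tree of $\mathcal W_L$, directed toward its root. The recursion shows that it has $t=t_L$ edges. The root of any color-preserving copy of $T$ is full, by induction on the level.

Conversely, suppose $j$ is full at level $l$. By induction, every word of $\mathcal W_l$ is spelled backward by a directed walk ending in $\{l\}\times R^l_j$. The first word comes from $S_j\ne\emptyset$, and the others come from full members of the sets $J_b(j)$.

Now let $j$ be a full output neuron whose component is a tree. Each edge begins at most one directed walk to $j$. The $t$ distinct nonempty prefixes of words in $\mathcal W_L$ therefore correspond to distinct edges. If the component has at most $t$ edges, this correspondence is a bijection that respects incidence, and the component is a copy of $T$.

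**Counting.** The remaining argument is the classical small-tree count of Erdős & Rényi (1960). We have $mp=c\,m^{-1/t}$. The expected number of subtrees with $t+1$ edges is $O(m(mp)^{t+1})=o(1)$. The expected number of cycles of length at most $t+1$ is $O(mp)=o(1)$. With probability $1-o(1)$, every component is thus a tree with at most $t$ edges. On this event, the mask is complete exactly when it contains $T$.

The colored tree $T$ has no nontrivial automorphism, and each of its vertices has $m$ possible positions. There are $(1+o(1))m^{t+1}$ potential copies, each present with probability $p^t$. Their expected number tends to $c^t$.

Two distinct copies sharing $k$ edges, where $1\le k<t$, share at least $k+1$ vertices. Hence

$$
\Delta=\sum_{k=1}^{t-1}O\big(m\,(mp)^{2t-k}\big)=O(m^{-1/t}).
$$

By Janson's inequality, the probability of having no copy tends to $e^{-c^t}$. The remaining assertions follow because completeness is monotone. ∎

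### A.6 Proof of Proposition 3.5

Both graphs have four nodes, labeled $1,2,3,4$, and use a single relation. The edges of $G$ are $1\to2$ and $3\to4$. Those of $H$ are $1\to4$ and $3\to2$. One round of 1-RWL distinguishes them. On this dataset, $N_{\max}$ is bounded, $s_{\min}\ge1$ and $\rho^m\le1/m$. Thus (1) tends to $1$.

If all but one of the four label coordinates are erased, $G$ and $H$ become isomorphic. An output neuron that distinguishes them must therefore depend on two of these coordinates. The corresponding input vertices of the mask graph are then joined by an undirected path of length at most $2L(M+1)$. The expected number of such paths is

$$\sum_{k=1}^{2L(M+1)}O(m^{k-1}p^k)=O\big((\ln m)^{2L(M+1)}/m\big)=o(1).\qquad ∎$$

### A.7 Proof of Corollary 3.6

The Jacobian determinant of the $k$-th update is $\det(I-\eta_k\nabla^2\mathcal L_k(\Theta))$. It is analytic and nonzero at $\Theta=0$, so it vanishes only on a null set. The complement is covered by countably many open sets on which the update is a diffeomorphism. Preimages of null sets are therefore null.

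By induction, each $\Theta_k$ almost surely avoids the exceptional set of Theorem 3.2(a). A countable union over $k$ finishes the proof. ∎

## B Assumptions and Limitations

**Assumptions.** Compared with Kummer et al. (2026), we drop the finite dataset, the assumed injectivity of the aggregators, the injectivity and derivative conditions on $\sigma$, and the uniform weight distribution. We specialize to sums and bias-free layers of common width. We also add two conditions, neither of which can simply be omitted.

First, $\sigma$ must be non-polynomial. Otherwise, the output on a star with $k$ identical leaves is a polynomial in $k$, of degree at most some $D$ for all weights. Form two graphs by taking $\binom{D+1}{k}$ such stars for each even $k$ and each odd $k$, respectively. They are 1-RWL-distinguishable, but their outputs agree because the $(D+1)$-st finite difference vanishes.

Second, injectivity of $\Lambda$ alone is insufficient. An isolated node encoded by zero is invisible to the readout. For odd $\sigma$, two isolated nodes with opposite encodings cancel. Our coordinatewise condition excludes these cases, but we do not claim that it is the weakest possible.

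**Limitations and scope.** Like RSELTH, our results concern exact real arithmetic. They give no separation margin and no guarantee of convergence or generalization. An incomplete mask may still suffice for a particular dataset. Theorem 3.2 covers arbitrary masks, but part (a) fixes the mask before drawing the weights. Since there are only finitely many masks, it also holds almost surely for masks selected from the initial weights, such as magnitude masks. The probability estimates require independent pruning. Architectures that tie weights across branches, including the tied temporal models of Kummer et al. (2026), are not covered.
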